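# The Noise Floor of Rolling Principal Subspaces Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Advancing a rolling window of length $W$ by one step moves its top-$r$ sample projector even when the population covariance is fixed. For Gaussian data, the mean square of this increment was known for very strong spikes and in fixed dimension. We determine it, for fixed $r$, with no assumption on the spikes or the eigengap:

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{2\mathfrak d_{\rm ren}}{W^2}\bigl(1+O(\theta_r^{-1/2})\bigr)+8\,\mathfrak p\log\frac1{\delta_*}.$$

Here $\mathfrak d_{\rm ren}$ is an explicit renormalized spectral difficulty, $\theta_r\ge1$ is a signal-to-noise ratio, $\delta_*$ is the relative width of the critical window, and $\mathfrak p$ is the probability that sample eigenvalues $r$ and $r+1$ nearly collide. The formula holds whenever the dimension is at most a constant multiple of $W$ plus the effective rank of the bulk, and it is asymptotically exact along every such sequence. When $\theta_r\ge C\log^3W$, the first term alone is valid for every dimension and every spectrum. In the proportional spiked model, the floor is an explicit multiple of $1/W$ above the Baik–Ben Arous–Péché threshold and has order $W^{-2/3}\log W$ at and below it. The latter order is the worst case over the whole class.

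## 1 Introduction

### 1.1 The adjacent subspace increment

Consider independent observations $r_s\sim N(0,\Sigma)$ in $\mathbb R^n$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Write $\widehat P_t$ for the top-$r$ spectral projector of $W^{-1}\sum_{s=t-W+1}^t r_sr_s^\top$, and put

$$\Delta_t=\widehat P_t-\widehat P_{t-1}.$$

The main theorem of [1] (Theorem 5.12 there) states that

$$\mathbb E\|\Delta_t\|_F^2=\frac{2\mathfrak d_{\rm sub}}{W^2}+o(W^{-2}),\qquad \mathfrak d_{\rm sub}=2\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{1}$$

It assumes that the $r$ spikes and the gap have order $n$, that the other eigenvalues have order one, and that $W\ge C\log n$. Bounded spikes, closing gaps and the Baik–Ben Arous–Péché (BBP) transition are left aside in [1, Remark 8.1].

This paper treats those regimes. The argument of [1] conditions on the intersection of the two windows. We condition on the spectrum of their *union*, which removes $\Sigma$ from the conditional problem.

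### 1.2 Related work

The closest results are (1) and Koman's first-order formula for an arbitrary stride in fixed dimension [13, Proposition 2]. Eigenvector stability between windows was studied earlier by Allez and Bouchaud [3]. Riabov, Tikhonov and Bouchaud [17] compute averaged bulk overlaps for intersecting windows. Upper bounds on the effect of one observation, under signal-strength conditions, appear in [10, 22]. For matrices without spikes, [6, 8, 21] locate the amount of resampling or deletion that decorrelates the top eigenvector. To our knowledge, none of this work gives the one-step mean square in the regimes left open by [1].

Several ingredients come from elsewhere. Conditioning on a Gaussian scatter matrix is the principle behind rotation tests [14]. The function $\psi$ of Section 4 and its critical point belong to the theory of spiked models [4, 5, 16]. Lemma 5.3 applies the method of characteristics, as used in [2, 12], to a Wishart process [9]. The logarithm in our formula has a counterpart in physics: linear level repulsion makes the mean fidelity susceptibility of real symmetric ensembles diverge logarithmically [18]. See [19] for that susceptibility at the spectral edge.

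### 1.3 Contributions

1. *Exact conditional law and conditional risk* (Proposition 5.1, Theorem 5.2). Given the union spectrum, the law of $\|\Delta_t\|_F$ does not involve $\Sigma$, and its second moment has an explicit approximation.
2. *The constant for an arbitrary spectrum* (Theorem 5.9). Above the phase transition, each summand of (1) acquires the factor $\lambda_i/(\psi(\lambda_i)\psi'(\lambda_i))$. The error is relative and dimension-free.
3. *An expansion without an eigengap* (Theorem 5.10). This is the main result. One further term makes the formula asymptotically exact above, at and below the transition.
4. *The phase diagram and the worst case* (Corollaries 7.1 and 7.2). We evaluate both terms in the proportional spiked model and obtain the sharp gap-free bound $W^{-2/3}\log W$.

Corollary 6.1 recovers (1) under much weaker hypotheses.

### 1.4 Notation

Throughout, $N=W+1$. The operator, Frobenius and $L^p$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. We write $P(A)$ for the top-$r$ projector of $A$, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $r$, and also on $K$ where Assumption 2.2 is used.

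## 2 Setup

**Assumption 2.1** (Static Gaussian null). The vectors $r_{t-W},\dots,r_t$ are i.i.d. $N(0,\Sigma)$, with $\Sigma\succ0$ and $n>r$. The rank $r$ is fixed, and $W$ exceeds a sufficiently large constant.

This assumption is always in force. The next one is used only where stated.

**Assumption 2.2** (Dimension). For a fixed $K\ge1$,

$$n\le K\Bigl(W+\frac{\mathsf t}{\lambda_{r+1}}\Bigr),\qquad\text{where }\mathsf t=\sum_{j>r}\lambda_j .$$

It allows every spectrum when $n\le KW$. It allows every dimension when the bulk lies between two positive constants, as in [1]. It does not restrict the spikes or the gap.

Let $X=N^{-1/2}(r_{t-W},\dots,r_t)$, and let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $G=X^\top X$. Put $L=\operatorname{diag}(\ell_1,\dots,\ell_N)$. Sums over sample eigenvalues run up to $N$ and include any zeros. In the population eigenbasis,

$$G=\sum_{i\le r}\lambda_ig_ig_i^\top+B,\qquad B=\sum_{j>r}\lambda_jg_jg_j^\top,$$

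with independent $g_k\sim N(0,I_N/N)$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $B$, and let $R(z)=(z-B)^{-1}$. Interlacing gives $\ell_{j+r}\le\mu_j\le\ell_j$. Hence, for $f$ nonnegative and increasing on $[0,\mu_1]$,

$$0\le\operatorname{tr}f(B)-\sum_{j>r}f(\ell_j)\le rf(\mu_1).\tag{2}$$

## 3 Auxiliary standard inputs

**Lemma 3.1** (Gaussian quadratic forms). *Let $A\succeq0$ be deterministic and nonzero, and let $\xi$ be a standard Gaussian $N\times k$ matrix with $k\le r+1$. Then*

$$\mathbb P\{\|\xi^\top A\xi-(\operatorname{tr}A)I\|>s\}\le C\exp\bigl(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\bigr).$$

*If $k=1$ and $\kappa=\operatorname{tr}A/\|A\|$ is large enough in terms of $p$, then $\|\operatorname{tr}A/(\xi^\top A\xi)-1\|_p\le C_p\kappa^{-1/2}$.*

*Proof.* The first claim is Bernstein's inequality [20, §2.8] combined with a net of the sphere in $\mathbb R^k$. For $S=\xi^\top A\xi/\operatorname{tr}A$, it gives $\|S-1\|_{2p}\le C_p\kappa^{-1/2}$. Concavity of the logarithm gives $\mathbb Ee^{-sS}\le(1+2s/\kappa)^{-\kappa/2}$. The negative moments of $S$ are therefore at most those of $\chi^2_\kappa/\kappa$, and Hölder's inequality finishes the proof. □

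**Lemma 3.2** (Orthogonal pairs). *Let $(a,b)$ be a uniform orthonormal pair in $\mathbb R^N$, and let $f$ be a bounded, even, matrix-valued function on the sphere. Then*

$$\mathbb E\|f(a)-f(b)\|_F^2=2\bigl(1+O(N^{-1})\bigr)\,\mathbb E\|f(a)-\mathbb Ef(a)\|_F^2 .$$

*Proof.* Averaging over the unit sphere of $a^\perp$ multiplies spherical harmonics of degree $2k$ by $(-1)^k\prod_{i=1}^k\frac{2i-1}{N+2i-3}$ [11, §3.4]. For $k\ge1$ this has modulus at most $1/(N-1)$. Apply this to each entry of $f-\mathbb Ef$. □

**Lemma 3.3** (Eigenvalue density). *Let $m=\min(n,N)$. The positive eigenvalues $\ell_1>\dots>\ell_m$ have density proportional to*

$$e^{U(\ell)}\prod_{i<k\le m}(\ell_i-\ell_k)\prod_{i\le m}\ell_i^{\,\mathsf a},\qquad \mathsf a=\frac{|n-N|-1}{2},$$

*where $U$ is symmetric and convex on $\mathbb R^m$.*

*Proof.* The two products come from the Jacobian of the singular value decomposition; see [15, Chs. 2–3]. The remaining factor is the average of $\exp(-\frac N2\sum_i\ell_iu_i^\top\Sigma^{-1}u_i)$ over orthonormal $m$-frames in $\mathbb R^n$. This is symmetric, and it is log-convex by Hölder's inequality. □

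## 4 Renormalized spectral difficulty

For $x>\lambda_{r+1}$ define

$$\psi(x)=x+\frac1N\sum_{j>r}\frac{x\lambda_j}{x-\lambda_j},\qquad\text{so that}\qquad\psi'(x)=1-\frac1N\sum_{j>r}\frac{\lambda_j^2}{(x-\lambda_j)^2}.$$

The function $\psi'$ is concave and increases from $-\infty$ to $1$. Its zero $\lambda_c$ is the BBP threshold of the bulk. Put $z_c=\psi(\lambda_c)$.

**Definition 4.1** (Critical window and renormalized difficulty). For $x>\lambda_c$ let

$$\theta(x)=N\psi'(x)\Bigl(1-\frac{\lambda_c}{x}\Bigr)^2 .$$

This function increases from $0$ to $N$. Define $\lambda_*$ by $\theta(\lambda_*)=1$, and set

$$\delta_*=1-\lambda_c/\lambda_*,\qquad\bar\lambda_i=\max(\lambda_i,\lambda_*),\qquad\theta_i=\theta(\bar\lambda_i)\quad(i\le r).$$

The renormalized difficulty and the collision probability are

$$\mathfrak d_{\rm ren}=2\sum_{i\le r<j}\frac{\bar\lambda_i}{\psi(\bar\lambda_i)\psi'(\bar\lambda_i)}\cdot\frac{\bar\lambda_i\lambda_j}{(\bar\lambda_i-\lambda_j)^2},\qquad\mathfrak p=\mathbb P\Bigl\{\ell_r-\ell_{r+1}\le\frac{\lambda_*}{N}\Bigr\}.$$

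Since $\psi(x)-x\psi'(x)=\frac{x^2}{N}\sum_{j>r}\lambda_j(x-\lambda_j)^{-2}$, we also have

$$\mathfrak d_{\rm ren}=2N\sum_{i\le r}\Phi(\bar\lambda_i),\qquad\Phi(x)=\frac1{\psi'(x)}-\frac x{\psi(x)}.\tag{3}$$

Whenever a point $x>\lambda_c$ has been chosen, we abbreviate

$$d=x-\lambda_c,\quad\epsilon=\psi'(x),\quad z=\psi(x),\quad\Gamma=\epsilon d,\quad\theta=\theta(x)=N\epsilon d^2/x^2 .$$

A subscript $i$ or $*$ means evaluation at $\bar\lambda_i$ or $\lambda_*$. The number $\sigma=\Gamma_*$ will be the eigenvalue spacing at the edge.

**Lemma 4.2** (Deterministic scales).

*(a) We have $\epsilon\ge d/x$, $\ \psi''(x)\le\epsilon/d\le\psi''(\lambda_c)$ and $0\le z-z_c\le\Gamma$. The ratio $\epsilon/d$ is nonincreasing in $x$.*

*(b) We have $N^{-1/2}\le\delta_*\le N^{-1/3}$ and $\sigma\delta_*=\lambda_*/N$.*

*(c) If $d=sd_*$ with $s\ge1$, then $\theta\le s^3$, $\ s\sigma\le\Gamma\le s^2\sigma$ and $\Phi(x)\gtrsim N\delta_*^2s^{-3}$. If also $s\le1/\delta_*$, then $\theta\ge s^2/4$.*

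*(d) We have $\frac12\min\{1,\mathsf t/(Nx)\}\le\Phi(x)\le1/\epsilon$ and $\lambda_*\le4\mathsf t$.*

*(e) Under Assumption 2.2, $\max(n,N)\,\sigma^2\lesssim z_c^2$.*

*Proof.* (a) The inequality $(x-\lambda_j)^{-1}\le(\lambda_c/x)(\lambda_c-\lambda_j)^{-1}$ gives $1-\epsilon\le(\lambda_c/x)^2$, so $\epsilon\ge d/x$. The other claims hold because $\psi'$ is increasing and concave, and vanishes at $\lambda_c$.

(b) Use $N\epsilon_*\delta_*^2=1$ and $\delta_*\le\epsilon_*\le1$.

(c) We have $\epsilon_*\le\epsilon\le s\epsilon_*$, and $x\le2\lambda_*$ when $s\le1/\delta_*$. This gives the bounds on $\theta$ and $\Gamma$. Next,

$$\Phi(x)\ge\frac{1-\epsilon}{\epsilon}\ge\frac{1-\epsilon_*}{s^3\epsilon_*},$$

so it suffices to show $1-\epsilon_*\gtrsim1$. Suppose $\epsilon_*\ge1/2$. Then $d_*\lesssim\lambda_c/\sqrt N\lesssim\lambda_c-\lambda_{r+1}$, where the last step uses $\psi'(\lambda_c)=0$. Thus $\lambda_*-\lambda_j\lesssim\lambda_c-\lambda_j$ for all $j>r$, which gives $1-\epsilon_*\gtrsim1$.

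(d) We have $\Phi(x)\ge1-x/z$ and $z\ge x+\mathsf t/N$. Also $\lambda_*\le2\lambda_c$ and $\lambda_c\le\lambda_{r+1}+(N^{-1}\sum_{j>r}\lambda_j^2)^{1/2}$.

(e) By (b), $\sqrt N\sigma\le2\lambda_c\le2z_c$. If $n>N$, the last bound in the proof of (d) gives $\sqrt n\,\sigma\le4(n/N)\lambda_{r+1}\le4K(\lambda_{r+1}+\mathsf t/N)\le4Kz_c$. □

## 5 Adjacent-window overlap theory

### 5.1 The union window and the conditional risk

For a unit vector $a\in\mathbb R^N$, let $\Pi(a)=P\bigl(L^{1/2}(I-aa^\top)L^{1/2}\bigr)$.

**Proposition 5.1** (Exact conditional law). *Given $L$, the variable $\|\Delta_t\|_F$ has the law of $\|\Pi(a)-\Pi(b)\|_F$, where $(a,b)$ is a uniform orthonormal pair.*

*Proof.* The two window covariances are proportional to $X(I-e_1e_1^\top)X^\top$ and $X(I-e_Ne_N^\top)X^\top$. Replace $X$ by $XO$, with $O$ an independent Haar orthogonal matrix. This changes neither $L$ nor the law of $X$. Write $X=U_0L^{1/2}V_0^\top$, with $V_0$ orthogonal and $U_0$ isometric on the range of $L$. Now take $a=V_0^\top Oe_1$ and $b=V_0^\top Oe_N$. □

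Simulating $(a,b)$ thus calibrates the magnitude of the increment exactly, without knowledge of $\Sigma$. The sign calibration in [1] covers only oriented contrasts.

Let $\mathsf H=\mathbb E[\|\Delta_t\|_F^2\mid L]$, and define

$$\kappa=\sum_{j>r}\frac{\ell_r-\ell_{r+1}}{\ell_r-\ell_j}\in[1,N],\qquad\Psi_i=\frac{\sum_{j>r}\ell_j(\ell_i-\ell_j)^{-2}}{\ell_i\bigl(\sum_{j>r}(\ell_i-\ell_j)^{-1}\bigr)^2},\qquad\Psi=\sum_{i\le r}\Psi_i .$$

**Theorem 5.2** (Conditional risk). *Almost surely, $\mathsf H=4\Psi\,(1+O(\kappa^{-1/2}))$ and $\mathsf H\lesssim\ell_{r+1}/\ell_r$.*

*Proof.* We work conditionally on $L$. For $i\le r$, the weights $(\ell_i-\ell_{r+1})/(\ell_i-\ell_j)$, $j>r$, lie in $(0,1]$ and have sum at least $\kappa$. This gives the upper bound in

$$\frac{\ell_{r+1}}{\ell_r\kappa^2}\le\Psi\le\frac r\kappa.\tag{4}$$

The lower bound is the term $i=r$, $j=r+1$.

Let $D=\sum_{j>r}\Pi(a)_{jj}$. Changing signs of coordinates of $a$ shows that $\mathbb E\Pi(a)$ is diagonal. Its entries $p_k\in[0,1]$ satisfy $\sum_{j>r}p_j=\sum_{i\le r}(1-p_i)=\mathbb ED$. Therefore

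$$\mathbb E\|\Pi(a)-\mathbb E\Pi(a)\|_F^2=\sum_kp_k(1-p_k)\in[\,2\mathbb ED-2(\mathbb ED)^2,\ 2\mathbb ED\,].$$

By Lemma 3.2 and (4), it suffices to prove $\mathbb ED=\Psi(1+O(\kappa^{-1/2}))$ and $\mathbb ED\lesssim\ell_{r+1}/\ell_r$.

Write $a=\xi/|\xi|$ with $\xi$ standard Gaussian. Put $\chi=\sum_{i\le r}\xi_i^2$ and

$$\alpha(w)=\sum_{j>r}\frac{\ell_j\xi_j^2}{(w-\ell_j)^2},\qquad\beta(w)=\sum_{j>r}\frac{\xi_j^2}{w-\ell_j},\qquad\gamma(w)=\sum_{i\le r}\frac{\xi_i^2}{\ell_i-w}.$$

The top $r$ eigenvalues $\ell_i'\in(\ell_{i+1},\ell_i)$ of $L^{1/2}(I-aa^\top)L^{1/2}$ are exactly the zeros of $\gamma-\beta$ with real part above $\ell_{r+1}$. The corresponding eigenvectors have coordinates $\ell_k^{1/2}\xi_k/(\ell_i'-\ell_k)$ and squared norm $\ell_i'(\gamma-\beta)'(\ell_i')$. Hence

$$D=\sum_{i\le r}\frac{\alpha(\ell_i')}{\ell_i'\,(\gamma-\beta)'(\ell_i')}\le\frac{r\ell_{r+1}}{\ell_r'}.$$

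Restriction to the first $r$ coordinates gives $\ell_r'\ge\ell_r(1-\chi/|\xi|^2)$. Thus

$$\|D\|_2\lesssim\ell_{r+1}/\ell_r\le\kappa^2\Psi.\tag{5}$$

This proves the second claim, and the first when $\kappa$ is bounded.

Now let $\kappa$ be large. Let $\Omega$ be the union over $i\le r$ of the discs with centre $\ell_i$ and radius $\rho_i=(\ell_i-\ell_{r+1})/2$. On disc $i$,

$$\operatorname{Re}\beta(w)\ge\tfrac23\beta(\ell_i),\qquad|\alpha(w)/w|\le8\alpha(\ell_i)/\ell_i .$$

If $w\in\partial\Omega$ lies on circle $i$, then $3|w-\ell_k|\ge|w-\ell_{r+1}|\ge\rho_i$ for all $k\le r$. Consequently

$$|\gamma(w)|\le\frac{3\chi}{\rho_i},\qquad\Bigl|\frac{\gamma(w)}{\beta(w)}\Bigr|\le9\zeta,\qquad\zeta:=\frac{\chi}{(\ell_r-\ell_{r+1})\beta(\ell_r)}.$$

Suppose $\zeta\le1/18$. By Rouché's theorem, $\gamma-\beta$ has as many zeros as poles in $\Omega$, so $\Omega$ contains every $\ell_i'$. Thus $D$ is the sum of the residues of $\alpha/(w(\gamma-\beta))$ in $\Omega$. On $\partial\Omega$ expand

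$$\frac1{\gamma-\beta}=-\frac1\beta-\frac\gamma{\beta^2}+O\Bigl(\frac{|\gamma|^2}{|\beta|^3}\Bigr).$$

The first term is analytic in $\Omega$. Integrating the other two gives

$$D=\sum_{i\le r}\bigl(\xi_i^2+O(\zeta\chi)\bigr)\phi_i,\qquad\phi_i=\frac{\alpha(\ell_i)}{\ell_i\beta(\ell_i)^2}.$$

Minkowski's inequality gives $\|\alpha(\ell_i)\|_8\lesssim\mathbb E\alpha(\ell_i)$. Lemma 3.1, applied to $\beta(\ell_i)$, then yields

$$\mathbb E[\xi_i^2\phi_i]=\Psi_i(1+O(\kappa^{-1/2})),\qquad\|\phi_i\|_4\lesssim\Psi_i,\qquad\|\zeta\|_6\lesssim\kappa^{-1}.$$

The event $\zeta>1/18$ has probability $O(\kappa^{-6})$. By (5) and Cauchy–Schwarz, it contributes $O(\Psi/\kappa)$. □

### 5.2 Bulk separation

The next lemma controls the bulk resolvent down to the edge scale, with no regularity assumption on the spectrum.

**Lemma 5.3** (Dimension-free resolvent estimate). *There is a constant $\theta_0$ with the following property. For $x>\lambda_c$ with $\theta\ge\theta_0$, let $\mathcal E_x$ be the event that $\mu_1\le z-\Gamma/4$ and that $R=R(z)$ satisfies*

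$$\Bigl|\Gamma\operatorname{tr}R-\frac{N\Gamma}{x}\Bigr|\le\theta^{1/3},\qquad|\Gamma^2\operatorname{tr}R^2-\theta|\le\theta^{2/3},\qquad\Gamma^3\operatorname{tr}R^3\ge\theta\Bigl(\frac{d\,\psi''(x)}{2\epsilon}-\frac1{32}\Bigr).$$

*Then $\mathbb P(\mathcal E_x^c)\le Ce^{-c\theta^{1/3}}$ and $\mathbb E[(\Gamma^2\operatorname{tr}R^2-\theta)^2;\mathcal E_x]\lesssim\theta$.*

*Proof.* *Step 1: the flow.* Put $c_j=x-\lambda_j$ for $j>r$, and let the time $v$ run over $[c_{r+1},x]$. Let $b_j(v)\in\mathbb R^N$ be independent processes that vanish until time $c_j$ and then move as Brownian motions with covariance $I/N$ per unit time. The matrix $B_v=\sum_jb_jb_j^\top$ starts at zero and ends with the law of $B$. Let $n_v=\#\{j:c_j<v\}$, and define

$$z_v=v+\frac vN\sum_j\frac{(v-c_j)_+}{c_j},\qquad\epsilon_v=1-\frac1N\sum_j\frac{(v-c_j)_+^2}{c_j^2},\qquad q_v=\frac1{Nv^2}\sum_j\frac{(v-c_j)_+^2}{c_j^3}.$$

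Their terminal values are $z$, $\epsilon$ and $\psi''(x)/(2x^2)$. Differentiation gives

$$\dot z_v=\frac{n_v}N+\frac{2z_v}v-1,\qquad\dot\epsilon_v=\frac{2\epsilon_v}v-\frac{2z_v}{v^2}\le0,\qquad\dot q_v=-\frac{\dot\epsilon_v}{v^3}.\tag{6}$$

For $c_j\le v$ we have $(v-c_j)/c_j\le(1-d/v)\,\lambda_j/(\lambda_c-\lambda_j)$. Hence $\epsilon_v\ge d/v$.

Set $\omega=\theta^{1/3}$, $h=d/\omega$, $a=h/v$ and $w=N\epsilon_va^2$. Then $a\le\epsilon_v/\omega$, and $w$ decreases to the terminal value $\omega$. Lemma 4.2(a) gives $Nh^3q_v\le Nh^3q_x=d\,\psi''(x)/(2\epsilon)\le1/2$. Define

$$Y=h\epsilon_v(z_v-B_v)^{-1},\qquad T_p=\operatorname{tr}Y^p,\qquad(\bar T_1,\bar T_2,\bar T_3)=(w/a,\ w,\ aw+Nh^3q_v).$$

The errors $e_p=T_p-\bar T_p$, $p=1,2,3$, vanish initially. Stop the process when $\max_p|e_p|$ reaches $1/32$. Until then $Y\succ0$, because $T_2$ would diverge before an eigenvalue of $B_v$ reached $z_v$.

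*Step 2: the error equations.* For $R_v=(z_v-B_v)^{-1}$, Itô's formula shows that $\operatorname{tr}R_v^p$ has drift

$$p\Bigl(\frac{n_v}N-\dot z_v\Bigr)\operatorname{tr}R_v^{p+1}+\frac pN\sum_{k+l=p+2}\operatorname{tr}(B_vR_v^k)\operatorname{tr}R_v^l+\frac{p(p+1)}N\operatorname{tr}(B_vR_v^{p+2}),$$

where $k,l\ge1$. Its quadratic variation has rate $4p^2N^{-1}\operatorname{tr}(B_vR_v^{2p+2})$.

Introduce the increasing clocks

$$\mathrm d\nu_1=\frac{z_v\,\mathrm dv}{Nh^2\epsilon_v^2}=\tfrac12\,\mathrm d(1/w),\qquad\mathrm d\nu_2=\frac{\mathrm dv}{Nh\epsilon_v}=-\frac{\mathrm da}{w}.$$

By (6), $\mathrm d\log\epsilon_v=2\bar T_1\,\mathrm d\nu_2-2\bar T_2\,\mathrm d\nu_1$. Using $B_vR_v=z_vR_v-I$ and $0\preceq B_v\preceq z_vI$, we obtain

$$\begin{aligned}\mathrm dT_p={}&p\Bigl[\sum_{k+l=p+2}T_kT_l-2\bar T_1T_{p+1}-2\bar T_2T_p\Bigr]\mathrm d\nu_1\\&-p\Bigl[\sum_{k+l=p+1}T_kT_l-2\bar T_1T_p\Bigr]\mathrm d\nu_2+O(T_{p+2})\,\mathrm d\nu_1+\mathrm dM_p .\end{aligned}$$

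Here $M_p$ is a continuous local martingale with $\mathrm d\langle M_p\rangle\lesssim T_{2p+2}\,\mathrm d\nu_1$. Also by (6),

$$\mathrm d\bar T_1=\bar T_1^2\,\mathrm d\nu_2-2\bar T_1w\,\mathrm d\nu_1,\qquad\mathrm d\bar T_2=-2w^2\,\mathrm d\nu_1,\qquad\mathrm d\bar T_3=-3w^2\,\mathrm d\nu_2 .$$

Subtracting gives, up to the terms $O(T_{p+2})\,\mathrm d\nu_1+\mathrm dM_p$,

$$\begin{aligned}\mathrm de_1&=2e_1e_2\,\mathrm d\nu_1-e_1^2\,\mathrm d\nu_2,\\\mathrm de_2&=(4e_1T_3+2e_2^2)\,\mathrm d\nu_1-4e_1T_2\,\mathrm d\nu_2,\\\mathrm de_3&=6(e_1T_4+e_2T_3)\,\mathrm d\nu_1-3\bigl(2e_1T_3+e_2(T_2+w)\bigr)\mathrm d\nu_2 .\end{aligned}$$

*Step 3: closing the system.* Up to the stopping time,

$$\operatorname{tr}Y(Y-a)^2=Nh^3q_v+e_3-2ae_2+a^2e_1\le1 .$$

Hence $\|Y\|\le2$, and $T_p\lesssim1+aw$ for $3\le p\le8$. All the drifts and quadratic variations of the $e_p$ are therefore bounded by a constant times $(1+aw)\,\mathrm d\nu_1+w\,\mathrm d\nu_2$. This measure has mass $O(1/\omega)$, because

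$$\int\mathrm d\nu_1\le\frac1{2\omega},\qquad\int w\,\mathrm d\nu_2\le\frac1\omega,\qquad\int aw\,\mathrm d\nu_1=\int a\Bigl(\frac{\mathrm dv}v-\frac{\mathrm d\epsilon_v}{2\epsilon_v}\Bigr)\le\frac3{2\omega}.$$

For large $\omega$, stopping thus requires $\sup|M_p|\ge1/64$ for some $p$. By the exponential martingale inequality, this has probability at most $Ce^{-c\omega}$. The stopped value of $e_2$ has second moment $O(1/\omega)$.

If the process is not stopped, then $\mu_1<z$, and the identity $\Gamma R=\omega Y$ at the terminal time gives the three trace bounds. Apply the conclusion $\mu_1<z$ also at $x'=\lambda_c+d/2$. There $\theta(x')\ge\theta/8$ and $\psi(x')\le z-\Gamma/4$, which gives the bound on $\mu_1$. Finally, the stated second moment is at most $C\omega^3+C\theta^{4/3}e^{-c\omega}\lesssim\theta$. □

We may enlarge $\theta_0$ below. Let $J$ be a set of at most $r+1$ indices, at most one of which exceeds $r$. Let $\mathbf g_J$ have columns $g_k$, $k\in J$. Let $B_J$ be $B$ with any summand indexed by $J$ removed, and let $R_J=(z-B_J)^{-1}$. Put

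$$Q_p=\mathbf g_J^\top R_J^p\,\mathbf g_J,\qquad\eta_{x,J}=\frac{x^2}{d}\|Q_1-x^{-1}I\|+\|x^2\epsilon\,Q_2-I\| .$$

We drop $J$ from the notation when $J=\{1,\dots,r\}$. Set $\mathcal F_x=\mathcal E_x\cap\{\eta_x\le1/100\}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

**Lemma 5.4** (Quadratic forms and outliers). *Let $\theta\ge\theta_0$. Then*

$$\mathbb E[\eta_{x,J}^2;\mathcal E_x]\lesssim\theta^{-1},\qquad\mathbb P(\mathcal E_x,\ \eta_{x,J}>s)\le Ce^{-c\theta s}\quad(s\ge1/100).$$

*If $J$ is a singleton, then $\mathbb E[(x^2\epsilon Q_2)^{-4};\mathcal E_x]\lesssim1$. On $\mathcal F_x$, for $i\le r$,*

$$\lambda_i\le x\ \Rightarrow\ \ell_i\le z+2\eta_x\Gamma,\qquad\lambda_i\ge x\ \Rightarrow\ \ell_i\ge z-2\eta_x\Gamma .$$

*Proof.* On $\mathcal E_x$, interlacing gives $0\le\Gamma^p(\operatorname{tr}R^p-\operatorname{tr}R_J^p)\le4^p$. So $\mathcal E_x$ is contained in the event

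$$\{0\prec\Gamma R_J\preceq4I,\quad\theta/2\le\Gamma^2\operatorname{tr}R_J^2\le2\theta\},$$

which is independent of $\mathbf g_J$. On this event, condition on $B_J$ and apply Lemma 3.1 to $(\Gamma R_J)^p$ for $p=1,2$. These matrices have operator norm $O(1)$ and squared Frobenius norm $O(\theta)$. Since $x^2/d=N\Gamma/\theta$ and $x^2\epsilon=N\Gamma^2/\theta$, the three probabilistic claims follow, with Lemma 5.3 controlling the centering.

On $\mathcal F_x$, for $|z'-z|\le\Gamma/50$, we have

$$-\partial_{z'}\,\mathbf g^\top R(z')\mathbf g=\mathbf g^\top R(z')^2\mathbf g\succeq(2x^2\epsilon)^{-1}I.$$

Hence $\mathbf g^\top R(z+2\eta_x\Gamma)\mathbf g\preceq x^{-1}I\preceq\mathbf g^\top R(z-2\eta_x\Gamma)\mathbf g$. For $z'>\mu_1$, the Schur complement shows that $\ell_i-z'$ has the sign of the $i$-th largest eigenvalue of $\Lambda^{1/2}\mathbf g^\top R(z')\mathbf g\Lambda^{1/2}-I$. The two implications follow. □

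### 5.3 Risk on the separation event

**Proposition 5.5** (Separated spikes). *If $\theta_r\ge8\theta_0$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-c\theta_r^{1/3}}$ on which $\ell_r-\ell_{r+1}>\sigma$, and such that*

$$\mathbb E[\mathsf H;\mathcal G]=\frac{2\mathfrak d_{\rm ren}}{W^2}\bigl(1+O(\theta_r^{-1/2})\bigr).\tag{7}$$

*Proof.* Here $\bar\lambda_i=\lambda_i$. Let $x'=(\lambda_c+\lambda_r)/2$ and $\mathcal G=\mathcal F_{x'}\cap\bigcap_{i\le r}\mathcal F_{\lambda_i}$. Lemmas 5.3 and 5.4 give the probability bound. Together with Lemma 4.2(c), they also give $\ell_r-\ell_{r+1}\ge\Gamma_r/5\ge\theta_r^{1/3}\sigma/5>\sigma$ on $\mathcal G$.

*Step 1: a relative estimate.* For $x$ with $\theta\ge\theta_0$, put

$$A(x)=\operatorname{tr}BR(z)^2,\qquad\bar A(x)=\frac1\epsilon\sum_{j>r}\frac{\lambda_j}{(x-\lambda_j)^2}=\frac{Nz}{x^2}\Phi(x).$$

We claim that

$$\mathbb E[(A(x)/\bar A(x)-1)^2;\mathcal E_x]\lesssim\theta^{-1}.\tag{8}$$

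The ratio is a deterministic convex combination of the variables $S_j=\epsilon(x-\lambda_j)^2g_j^\top R^2g_j$, so it suffices to treat one of them. Take $J=\{j\}$ and $\tau=x(x-\lambda_j)/(\lambda_jd)\ge1$. The Sherman–Morrison formula gives

$$S_j=\frac{\epsilon(x-\lambda_j)^2Q_2}{(1-\lambda_jQ_1)^2}=\frac{x^2\epsilon Q_2}{\bigl(1-\frac{x^2}{\tau d}(Q_1-x^{-1})\bigr)^2}.$$

Thus $|S_j-1|\lesssim\eta_{x,J}$ when $\eta_{x,J}\le\tau/2$. Everywhere on $\mathcal E_x$ we have

$$0\le\frac{\lambda_jQ_2}{1-\lambda_jQ_1}=\operatorname{tr}R-\operatorname{tr}R_J\le\frac4\Gamma,$$

so $S_j\le16\tau^2/(x^2\epsilon Q_2)$. By Lemma 5.4 and Cauchy–Schwarz, the event $\eta_{x,J}>\tau/2$ contributes $O(\tau^4e^{-c\theta\tau})=O(1/\theta)$. This proves (8).

*Step 2: replacing $\ell_i$ by $z_i$.* On $\mathcal G$ we have $|\ell_i-z_i|\le2\eta_{\lambda_i}\Gamma_i$ and $z_i-\ell_{r+1}\ge\Gamma_i/4$. The replacement therefore changes $\Psi_i$ by a factor $1+O(\eta_{\lambda_i})$. By (2), Lemma 5.3 and $N\Gamma_i/\lambda_i\ge\theta_i$,

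$$\sum_{j>r}(z_i-\ell_j)^{-1}=\frac N{\lambda_i}\bigl(1+O(\theta_i^{-2/3})\bigr).$$

It follows that $\kappa\gtrsim\theta_r$ on $\mathcal G$, and that

$$N\Psi_i=\bigl(1+O(\eta_{\lambda_i}+\theta_r^{-1/2})\bigr)\frac{\lambda_i^2}{Nz_i}\bigl(A(\lambda_i)-D_i\bigr),$$

where $D_i=A(\lambda_i)-\sum_{j>r}\ell_j(z_i-\ell_j)^{-2}\ge0$. By (3), (8), Lemma 5.4 and Theorem 5.2, it remains to prove

$$\frac{\lambda_i^2}{Nz_i}\,\mathbb E[D_i;\mathcal G]\lesssim\frac{\Phi(\lambda_r)}{\theta_r}.\tag{9}$$

*Step 3: the interlacing loss.* By (2), $D_i\lesssim z_i/\Gamma_i^2$, so the left side of (9) is $O(1/(\epsilon_r\theta_r))$. If $z_r\ge2\lambda_r$, then $\Phi(\lambda_r)\ge1/(2\epsilon_r)$ and (9) follows.

Suppose $z_r<2\lambda_r$. Put $z'=\psi(x')$, $R'=R(z')$ and $f(\ell)=\ell/(z'-\ell)$. On $\mathcal G$ we have $\mu_1+\Gamma_r/16\le z'<\ell_r$. For $0\le\ell\le\mu_1$,

$$\partial_\ell\frac{z_i\ell}{(z_i-\ell)^2}\le\frac{2z_i^2}{(z_i-\ell)^3}\le\frac{2z'^2}{(z'-\ell)^3}\lesssim\frac{z_r}{\Gamma_r}f'(\ell).$$

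Pair $\mu_j$ with $\ell_{j+r}$, taking $\ell_k=0$ for $k>N$. This gives

$$z_iD_i\lesssim\frac{z_r}{\Gamma_r}\Bigl(\operatorname{tr}BR'-\sum_{j>r}f(\ell_j)\Bigr).$$

The sum is the trace of $G$ times the positive part of $(z'-G)^{-1}$. Since $G\succeq B\succeq0$, it is at least $\operatorname{tr}B(z'-G)^{-1}$. By Woodbury's identity,

$$R'-(z'-G)^{-1}=R'\mathbf g\,(\mathbf g^\top R'\mathbf g-\Lambda^{-1})^{-1}\mathbf g^\top R'.$$

On $\mathcal F_{x'}$ we have $\mathbf g^\top R'\mathbf g-\Lambda^{-1}\succeq c\,d_r\lambda_r^{-2}I$. Therefore

$$z_iD_i\lesssim\frac{z_r\lambda_r^2}{\Gamma_rd_r}\operatorname{tr}(\mathbf g^\top BR'^2\mathbf g)=\frac{Nz_r}{\theta_r}\operatorname{tr}(\mathbf g^\top BR'^2\mathbf g).$$

By independence of $\mathbf g$ and $B$, and by (8), the last trace has expectation $O(\bar A(x')/N)$ on $\mathcal E_{x'}$. Moreover $\bar A(x')\le8\bar A(\lambda_r)$ and $\lambda_i\le z_i$. So the left side of (9) is at most

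$$\frac{Cz_r\bar A(\lambda_r)}{N\theta_r}=C\,\frac{z_r^2}{\lambda_r^2}\,\frac{\Phi(\lambda_r)}{\theta_r}\lesssim\frac{\Phi(\lambda_r)}{\theta_r}.\qquad\square$$

### 5.4 Eigenvalue collisions

In this subsection we impose Assumption 2.2 and suppose that $\theta_r\le\log^4N$. Put

$$y_k=(\ell_k-z_c)/\sigma,\qquad u=y_r-y_{r+1},\qquad\bar y=(y_r+y_{r+1})/2 .$$

Any zero eigenvalue has $y_k\le-c\sqrt N$, by Lemma 4.2(e). For $T\ge1$, let $\mathcal A_T$ be the event

$$|y_r|,|y_{r+1}|\le T,\qquad\sum_{j>r}\frac1{(2T-y_j)^2}\le2,\qquad\Bigl|\sum_{j>r}\frac1{2T-y_j}-\frac1{\delta_*}\Bigr|\le5T .$$

**Lemma 5.6** (Edge localization). *There is a constant $C_0$ such that $\mathbb P(\mathcal A_T^c)\le Ce^{-cT^{1/3}}$ whenever $C_0\theta_r\le T\le N^{1/10}$.*

*Proof.* Take $x=\lambda_c+sd_*$ with $s=(T/C')^{1/2}$, where $C'$ is a large constant and $C_0$ is much larger. By Lemma 4.2(c), $\theta\ge s^2/4\ge\max(\theta_0,\theta_r)$, so $x\ge\lambda_r$.

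Work on $\mathcal F_x$, and put $y=(z-z_c)/\sigma\in[0,s^2]$. Lemma 5.4 gives $y_r\le2s^2$. Lemma 5.3 and (2) give $y_{r+1}<y$ and

$$\sum_{j>r}\frac1{(y-y_j)^2}\le\frac{2N\sigma^2}{x^2\epsilon}\le2,\qquad\sum_{j>r}\frac1{y-y_j}=\frac{N\sigma}x+O(1)=\frac1{\delta_*}+O(s).$$

Moving $y$ up to $2T$ decreases the first sum and changes the second by at most $4T$. It remains to prove $\ell_{r+1}\ge z-C\Gamma$, since this gives $y_{r+1}\ge-Cs^2\ge-T$.

Suppose first that $d\le\lambda_c-\lambda_{r+1}$. Then $\psi''(x)\ge\psi''(\lambda_c)/8\ge\epsilon/(8d)$, so

$$\frac\theta{32}\le\Gamma^3\operatorname{tr}R^3\le64r+\frac{2\theta\,\Gamma}{z-\mu_{r+1}}.$$

For large $\theta_0$, this yields $\ell_{r+1}\ge\mu_{r+1}\ge z-128\Gamma$.

Otherwise $x-\lambda_{r+1}\le2d$. Take $J=\{1,\dots,r+1\}$ and discard the event $\eta_{x,J}>1/100$, as Lemma 5.4 permits. We have $G\succeq B_J+\lambda_{r+1}\mathbf g_J\mathbf g_J^\top$. So for $v=R_J\mathbf g_Jb$, with $b$ a unit vector,

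$$v^\top(z-G)v\le b^\top(Q_1-\lambda_{r+1}Q_1^2)b\lesssim\frac d{x^2},\qquad|v|^2=b^\top Q_2b\ge\frac1{2x^2\epsilon}.$$

These vectors span a space of dimension $r+1$. The min–max principle gives $\ell_{r+1}\ge z-C\Gamma$. □

**Lemma 5.7** (Repulsion of pairs and triples). *Let $k\in\{1,2\}$, and suppose $\{i,\dots,i+k\}$ meets $\{r,r+1\}$. For $1\le T\le N^{1/10}$ and $0<s\le1$,*

$$\mathbb P(\mathcal A_T,\ y_i-y_{i+k}\le s)\le CT^Cs^{k(k+3)/2}.$$

*Proof.* On this event the cluster $y_i,\dots,y_{i+k}$ lies in $[-2T,2T]$, and at most $r+72T^2$ points lie in $[-4T,4T]$. So there exist $y^-\in[-3T,-2T]$ and $y^+\in[2T,3T]$ at distance at least $c/T$ from every point. The indices of the points in $[y^-,y^+]$ form an integer interval $I\ni r$, which has $O(T^4)$ possible values. Fix $I$, and let $\mathcal S$ be the corresponding set of configurations.

In the density of Lemma 3.3, apart from $e^U$ and the differences within $I$, a point $y$ of $I$ contributes the factor $e^{\varphi(y)}$, where

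$$\varphi(y)=\sum_{j\le m,\ j\notin I}\log|y-y_j|+\mathsf a\log(z_c+\sigma y).$$

The definition of $\mathcal A_T$, the choice of $y^\pm$ and Lemma 4.2(e) give $|\varphi''|\le CT^C$ on $[y^-,y^+]$.

For $\tau\in[\tau_0/2,\tau_0]^k$, enlarge the $k$ gaps of the cluster by $\tau_1,\dots,\tau_k$. Keep fixed the other gaps within $I$, the mean of the points in $I$, and all points outside $I$. This map is a translation.

Choose $\tau_0=cT^{-C}$ small enough. Then the points of $I$ remain in $[y^-,y^+]$. Since their displacements sum to zero, $\sum_{j\in I}\varphi(y_j)$ changes by $O(1)$. The new configuration majorizes the old one, so the symmetric convex function $U$ does not decrease. No difference within $I$ decreases, and the $k(k+1)/2$ differences in the cluster grow by a factor of at least $\tau_0/(2s)$.

The translate of $\mathcal S$ therefore has probability at least $c(\tau_0/2s)^{k(k+1)/2}\,\mathbb P(\mathcal S)$. Letting $\tau$ range over a grid of mesh $s$ produces at least $(\tau_0/2s)^k$ disjoint translates. Their probabilities sum to at most one. Summing the resulting bound over $I$ proves the lemma. □

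Let $\mathsf T$ be the least number $T=2^lC_0\theta_r\le N^{1/10}$, $l\ge0$, for which $\mathcal A_T$ occurs. Let $\mathcal A$ be the event that such a number exists. Lemma 5.6 gives $\mathbb P(\mathcal A^c)\le Ce^{-cN^{1/30}}$. With $y_0=\infty$, define on $\mathcal A$

$$\Xi=\mathsf T^2\Bigl(1+\frac1{y_{r-1}-y_{r+1}}+\frac1{y_r-y_{r+2}}\Bigr).$$

The exponents in Lemma 5.7 are $2$ and $5$. Apply Hölder's inequality on each level of $\mathsf T$ and sum using Lemma 5.6. This gives

$$\mathbb E[\Xi^4+u^{-12/7};\mathcal A]\lesssim\theta_r^C.\tag{10}$$

For $y\ge\bar y$ and $j>r+1$, we have $(2\mathsf T-y_j)/(y-y_j)\le1+6\mathsf T/(y_r-y_{r+2})$. Hence, on $\mathcal A$,

$$\sum_{j>r+1}\frac1{(y-y_j)^2}\lesssim\Xi^2\quad(y\ge\bar y),\qquad S:=\sum_{j>r+1}\frac1{y_r-y_j}=\frac1{\delta_*}+O(\Xi).\tag{11}$$

Also $S\ge\delta_*^{-1}-5\mathsf T-1\ge1/(2\delta_*)$.

**Lemma 5.8** (Small gaps). *Let $F(s)=\mathbb P\{u\le s\}$ and $\mathfrak c=F(\delta_*)/\delta_*^2=\mathfrak p/\delta_*^2$. Then*

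$$|F(s)/s^2-\mathfrak c|\lesssim\theta_r^C\,s\qquad(\delta_*\le s\le1).\tag{12}$$

*If $\theta_r$ is bounded, then $\mathfrak c$ is bounded away from zero.*

*Proof.* Condition on $\bar y$ and on all $y_j$ with $j\ne r,r+1$. By Lemma 3.3, $u$ has density $Z^{-1}uf(u)k(u)$. Here $f$ is even and log-convex with $f(0)=1$, hence nondecreasing on $[0,\infty)$, and

$$k(u)=\Bigl(1-\frac{\sigma^2u^2}{4(z_c+\sigma\bar y)^2}\Bigr)^{\mathsf a}\prod_{j\le m,\ j\ne r,r+1}\Bigl(1-\frac{u^2}{4(\bar y-y_j)^2}\Bigr).$$

The support is the set of $u>0$ for which all the brackets are positive. Define $u_0>0$ by

$$u_0^{-2}=\frac{\max(n,N)\,\sigma^2}{(z_c+\sigma\bar y)^2}+\sum_{j\ne r,r+1}\frac1{(\bar y-y_j)^2}.$$

On $\mathcal A$, (11) and Lemma 4.2(e) give $u_0^{-1}\lesssim\Xi$.

For $u\le u_0$ we have $k(u)\asymp1$ and $k(u)=1+O(u^2/u_0^2)$. In particular $Z\gtrsim u_0^2f(u_0/2)$. For $u\le s\le u_0/2$, convexity of $f$ gives $|f(u)k(u)-1|\lesssim(s/u_0)f(u_0/2)$. Thus, for $s/2\le s'\le s$,

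$$\bigl|\mathbb P(u\le s'\mid\cdot)-(s'/s)^2\,\mathbb P(u\le s\mid\cdot)\bigr|\lesssim\min\{1,(s/u_0)^3\}.$$

This bound is trivial when $s>u_0/2$. For $s\ge\delta_*$, its expectation is $O(\theta_r^Cs^3)$, by (10) and the bound on $\mathbb P(\mathcal A^c)$. Dividing by $s'^2$ and summing over dyadic scales proves (12).

Now let $\theta_r$ be bounded, and allow constants to depend on the bound. By Lemma 5.6 and Lemma 5.7 with $k=1$, there is a constant $M\ge1$ such that, with probability at least $3/4$,

$$u+\frac{\max(n,N)\,\sigma^2}{\ell_{r+1}^2}+\sum_{j<r}\frac1{(y_j-y_r)^2}+\sum_{j>r+1}\frac1{(y_{r+1}-y_j)^2}\le M .$$

Under the conditioning, the left side increases with $u$, so this event has the form $\{u\le u_1\}$ with $u_1\le M$. With probability at least $1/2$, its conditional probability is at least $1/2$. Fix such a conditioning and put $\tau=M^{-1/2}$.

Then $k\asymp1$ on $(0,u_1+\tau]$, and $Z\le2\int_0^{u_1}ufk\lesssim f(u_1)$. On the other hand, log-convexity gives

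$$Z\ge\int_{u_1+\tau/2}^{u_1+\tau}ufk\gtrsim f(u_1+\tau/2)\ge f(u_1)^{1+\tau/(2M)}.$$

Hence $f(u_1)\lesssim1$ and $Z\lesssim1$. Since $f\ge1$, the conditional probability of $u\le\delta_*$ is at least $c\delta_*^2$. □

### 5.5 The expansions

**Theorem 5.9** (Constant-level expansion for an arbitrary spectrum). *There is a constant $C_1$, depending only on $r$, such that for every $n$ and every $\Sigma$ with $\theta_r\ge C_1\log^3W$,*

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{2\mathfrak d_{\rm ren}}{W^2}\bigl(1+O(\theta_r^{-1/2})\bigr).$$

*Proof.* Let $V=\min\{1,(\operatorname{tr}B+\lambda_*)/\ell_r\}$. Theorem 5.2 gives $\mathsf H\lesssim V$. Also $V=1$ on the event defining $\mathfrak p$, and that event lies in $\mathcal G^c$.

We have $\ell_r^{-1}\le\lambda_r^{-1}\operatorname{tr}(\mathbf g^\top\mathbf g)^{-1}$. This trace is independent of $B$ and is a sum of $r$ variables with the law of $N/\chi^2_{N-r+1}$. Lemma 4.2(d) therefore gives $\|V\|_2\lesssim\min\{1,\mathsf t/\lambda_r\}\lesssim\mathfrak d_{\rm ren}$. By Cauchy–Schwarz, for $C_1$ large,

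$$\mathbb E[\mathsf H;\mathcal G^c]+\mathfrak p\lesssim\mathfrak d_{\rm ren}\,\mathbb P(\mathcal G^c)^{1/2}\lesssim e^{-c\theta_r^{1/3}}\,\frac{\mathfrak d_{\rm ren}}{W^2}.\tag{13}$$

Combine this with (7). □

**Theorem 5.10** (Constant-level expansion without an eigengap). *Under Assumptions 2.1 and 2.2,*

$$\boxed{\ \mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{2\mathfrak d_{\rm ren}}{W^2}\bigl(1+O(\theta_r^{-1/2})\bigr)+8\,\mathfrak p\log\frac1{\delta_*}\ }\tag{14}$$

*and*

$$\frac{\mathfrak d_{\rm ren}}{W^2}\lesssim\delta_*^2,\qquad\mathfrak p\lesssim e^{-c\theta_r^{1/3}}\,\frac{\mathfrak d_{\rm ren}}{W^2}.\tag{15}$$

*If $\theta_r$ stays bounded as $W\to\infty$, then $\mathfrak p\asymp\delta_*^2$, with constants depending on the bound. Consequently, uniformly over all $(n,\Sigma)$ satisfying Assumption 2.2,*

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=(1+o(1))\Bigl(\frac{2\mathfrak d_{\rm ren}}{W^2}+8\,\mathfrak p\log\frac1{\delta_*}\Bigr)\qquad(W\to\infty).$$

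*Proof.* The first bound in (15) follows from $\Phi(\bar\lambda_i)\le1/\epsilon_*=N\delta_*^2$. If $\theta_r>\log^4N$, then (14) and the second bound follow from Theorem 5.9 and (13). Assume from now on that $\theta_r\le\log^4N$.

Take $\mathcal G$ from Proposition 5.5 if $\theta_r\ge8\theta_0$, and put $\mathcal G=\emptyset$ otherwise. In both cases (7) holds and $\{u\le1\}\subset\mathcal G^c$. Write $\beta=e^{-c\theta_r^{1/3}}$, where $c$ may decrease from line to line to absorb powers of $\theta_r$.

*Step 1: the gap distribution.* Let $s_1=F(1)^{1/3}\lesssim\beta$. If $s_1\ge\delta_*$, then (12) at $s=s_1$ gives $\mathfrak c\lesssim\theta_r^Cs_1$. Otherwise $\mathfrak c\le F(1)/\delta_*^2\le s_1$. Use (12) for $s\le s_1$, and $F(s)/s^2\le s_1$ for $s\ge s_1$. This gives

$$\mathfrak c\lesssim\beta,\qquad F(s)=\mathfrak cs^2+O(\beta s^{5/2})\quad(\delta_*\le s\le1).$$

Put $\kappa_0=1+u/\delta_*$. Integration by parts yields

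$$\mathbb E[\kappa_0^{-2};\mathcal G^c]=\int_{\delta_*}^1\frac{2\delta_*^2F(s)}{(s+\delta_*)^3}\,\mathrm ds+O(\beta\delta_*^2)=2\mathfrak p\log\frac1{\delta_*}+O(\beta\delta_*^2).\tag{16}$$

In the same way, $\mathbb E[\kappa_0^{-5/2};\mathcal G^c]\lesssim\beta\delta_*^2$.

*Step 2: the conditional risk on $\mathcal A$.* We have $\kappa=1+uS\ge\kappa_0/2$. By (11),

$$|\kappa^{-2}-\kappa_0^{-2}|\lesssim u\,\Xi\,\kappa_0^{-3}\le\delta_*^2\,\Xi/u.$$

Also $1-\ell_{r+1}/\ell_r=\sigma u/\ell_r\le u$. Separating the term $j=r+1$ in the numerator of $\Psi_r$ gives

$$\Psi_r=\kappa^{-2}\bigl(1+O(u+u^2\Xi^2)\bigr)=\kappa_0^{-2}+O\bigl(\delta_*^2(\Xi^2+\Xi/u)\bigr).$$

For $i<r$, the quantity $\Psi_i$ is at most the value at $y=y_i$ of

$$\sum_{j>r}(y-y_j)^{-2}\Big/\Bigl(\sum_{j>r}(y-y_j)^{-1}\Bigr)^2 .$$

This ratio is nonincreasing in $y$, by differentiation and Cauchy–Schwarz. At $y=\min(y_{r-1},2\mathsf T)$ it is $O(\delta_*^2\Xi^2)$. Theorem 5.2 now gives

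$$\mathsf H=4\kappa_0^{-2}+O\bigl(\kappa_0^{-5/2}+\delta_*^2(\Xi^2+\Xi/u)\bigr)\quad\text{on }\mathcal A.\tag{17}$$

*Step 3: integration.* By (10) and Hölder's inequality, $\|(\Xi^2+\Xi/u)\mathbf 1_{\mathcal A}\|_{6/5}\lesssim\theta_r^C$. The integral of this variable over $\mathcal G^c$ is therefore $O(\beta)$. Moreover $\mathsf H\le2r$ and $\mathbb P(\mathcal A^c)\lesssim\beta\delta_*^2$. So (16) and (17) give

$$\mathbb E[\mathsf H;\mathcal G^c]=8\mathfrak p\log\frac1{\delta_*}+O(\beta\delta_*^2).$$

Since $\theta_r<1/(4\delta_*^2)$, Lemma 4.2(c) gives $d_r/d_*\le2\theta_r^{1/2}$, and hence $\delta_*^2\lesssim\theta_r^{3/2}\,\mathfrak d_{\rm ren}/W^2$. Adding (7) proves (14). The bound $\mathfrak c\lesssim\beta$ proves the second part of (15).

For bounded $\theta_r$, Lemma 5.8 gives $\mathfrak p\asymp\delta_*^2$. To prove the last claim, pass to a subsequence along which $\theta_r$ either diverges or stays bounded. In the first case, the relative error in (14) tends to zero. In the second, the error is $O(\delta_*^2)$, while the collision term has order $\delta_*^2\log W$. □

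**Remark 5.11** (Evaluating the collision term). By (15), the collision term is negligible once $\theta_r/(\log\log W)^3\to\infty$.

Suppose instead that $\theta_r$ is bounded and that $u$ converges in law to $u_\infty$. By (12), every limit point $\mathfrak c_\infty$ of $\mathfrak c$ satisfies $|s^{-2}\mathbb P\{u_\infty\le s\}-\mathfrak c_\infty|\le Cs$ for $0<s<1$. Hence

$$\mathfrak c_\infty=\lim_{s\downarrow0}\frac{\mathbb P\{u_\infty\le s\}}{s^2}\in(0,\infty),\qquad\mathbb E\|\Delta_t\|_F^2\sim8\,\mathfrak c_\infty\,\delta_*^2\log\frac1{\delta_*}.$$

Weak convergence of a single gap is thus enough to identify the constant.

## 6 Analytic checks of the leading constant

**Corollary 6.1** (Range of the unrenormalized formula). *For every $n$ and every $\Sigma$ with $\lambda_r>\lambda_{r+1}$ and $\mathfrak d_{\rm sub}\le cW/\log^3W$,*

$$\mathbb E\|\Delta_t\|_F^2=\frac{2\mathfrak d_{\rm sub}}{W^2}\Bigl(1+O\Bigl(\sqrt{\frac{1+\mathfrak d_{\rm sub}}W}\Bigr)\Bigr).$$

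*Proof.* For $i\le r$, both $1-\psi'(\lambda_i)$ and $\psi(\lambda_i)/\lambda_i-1$ lie in $[0,\mathfrak d_{\rm sub}/(2N)]$. At the midpoint of $[\lambda_{r+1},\lambda_r]$ we have $\psi'\ge1-2\mathfrak d_{\rm sub}/N>0$, so $\lambda_c$ lies below that midpoint. Thus

$$\theta(\lambda_r)\gtrsim N(1-\lambda_{r+1}/\lambda_r)^2\ge N/(2+\mathfrak d_{\rm sub}).$$

Apply Theorem 5.9. □

Under the hypotheses of [1], $\mathfrak d_{\rm sub}$ is bounded. Corollary 6.1 therefore contains (1), without the condition $W\ge C\log n$.

**Example 6.2** (No eigengap). Let $n=2$, $r=1$ and $\Sigma=I$. Then $\lambda_c=1+N^{-1/2}$. Also $\sqrt N\delta_*\to k$ and $\sqrt N\sigma\to1/k$, where $k>0$ solves $k^2(1-(1+k)^{-2})=1$. The central limit theorem gives $\mathbb P\{\sqrt N(\ell_1-\ell_2)\le s\}\to1-e^{-s^2/8}$, so $\mathfrak c_\infty=1/(8k^2)$. By Remark 5.11,

$$\mathbb E\|\Delta_t\|_F^2\sim\frac{\log W}{2W}.$$

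## 7 Sharpness across the phase transition

Take $\lambda_{r+1}=\dots=\lambda_n=1$ and $n/W\to\gamma\in(0,\infty)$. Put $\sigma_{\rm TW}=(1+\sqrt\gamma)^{4/3}\gamma^{-1/6}W^{-2/3}$.

We use the following theorem of Bloemendal and Virág [7]. Suppose that

$$W^{1/3}\bigl(\lambda_i-1-\sqrt{n/W}\bigr)\ \text{ converges in }[-\infty,\infty)\text{ for each }i\le r.\tag{18}$$

Then the top $r+1$ sample eigenvalues, centered at $(1+\sqrt{n/N})^2$ and divided by $\sigma_{\rm TW}$, converge jointly in law. When all the limits in (18) equal $-\infty$, the limiting points are the top points of the $\mathrm{Airy}_1$ point process. Let $\mathsf G_r$ be the gap between limiting points $r$ and $r+1$.

**Corollary 7.1** (The proportional spiked model).

*(a) For fixed spikes with $\lambda_r>1+\sqrt\gamma$,*

$$\mathbb E\|\Delta_t\|_F^2\sim\frac4W\sum_{i\le r}\frac{\gamma\lambda_i(\lambda_i-1)}{\bigl((\lambda_i-1)^2-\gamma\bigr)(\lambda_i-1+\gamma)}.$$

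*(b) If $\lambda_r\le1+\sqrt{n/W}+O(W^{-1/3})$, then $\mathbb E\|\Delta_t\|_F^2$ has exact order $W^{-2/3}\log W$, whatever the larger spikes are.*

*(c) Under (18), the limit $a_r=\lim_{s\downarrow0}s^{-2}\mathbb P\{\mathsf G_r\le s\}$ exists in $(0,\infty)$, and*

$$\mathbb E\|\Delta_t\|_F^2\sim\frac{8a_r}3\Bigl(\frac{\sqrt\gamma}{1+\sqrt\gamma}\Bigr)^{2/3}\frac{\log W}{W^{2/3}}.$$

*Proof.* With $\gamma_N=(n-r)/N$, we have $\psi(x)=x+\gamma_Nx/(x-1)$ and $\lambda_c=1+\sqrt{\gamma_N}$. In case (a), $\theta_r$ has order $W$, so Theorem 5.9 and (3) give the claim.

Since $\psi''(\lambda_c)=2/\sqrt{\gamma_N}$, the equation $N\epsilon_*\delta_*^2=1$ gives

$$\delta_*^3\sim\frac{\sqrt\gamma}{2(1+\sqrt\gamma)W},\qquad\sigma\sim2^{1/3}\sigma_{\rm TW}.$$

In cases (b) and (c), $\theta_r$ is bounded by Lemma 4.2(c). Theorem 5.10 gives (b). Remark 5.11, with $u_\infty=2^{-1/3}\mathsf G_r$ and $\mathfrak c_\infty=2^{2/3}a_r$, gives (c). □

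**Corollary 7.2** (Sharp gap-free bound). *With the supremum taken over all $(n,\Sigma)$ satisfying Assumption 2.2,*

$$\sup_{n,\Sigma}\ \mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\asymp W^{-2/3}\log W .$$

*Proof.* The upper bound follows from (14), (15) and $N^{-1/2}\le\delta_*\le N^{-1/3}$. For the lower bound, take $n=W$ and $\Sigma=I$ in Corollary 7.1(b). □

## 8 Discussion

The two terms in (14) describe different kinds of motion. The first comes from the small rotation that occurs at a typical step. High dimension damps this rotation by the factor $\lambda_i/\psi(\lambda_i)$, and proximity to the threshold amplifies it by $1/\psi'(\lambda_i)$.

The second term comes from the rare windows in which sample eigenvalues $r$ and $r+1$ are unusually close. Each dyadic scale of the gap between $\lambda_*/N$ and $\sigma$ contributes about the same amount, which produces the logarithm. For bounded $\theta_r$, (10) and (17) show that $\|\Delta_t\|_F^2/\delta_*^2$ is tight, although its mean diverges. The mean then overstates a typical increment, and the conditional law of Proposition 5.1 is the better basis for a test.

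**Remark 8.1** (Scope). The results concern independent Gaussian observations and a fixed rank. Gaussianity is used in the rotation argument, the Wishart flow and the eigenvalue density.

Assumption 2.2 serves only to control the factor $\prod_i\ell_i^{\mathsf a}$ in Section 5.4. Whether Theorem 5.10 holds without it is not settled here.

The exponent $1/3$ in the tail bounds, and hence the power $\log^3W$ in Theorem 5.9, is not claimed to be optimal. The constant $a_r$ is identified through the limiting edge process but is not evaluated in closed form.
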